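# Noise-Proof Routing: What It Costs to Stop Rewarding Worse Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that routes contact by predicted receptivity can reward a group for being measured badly, even when its scores are calibrated. We call a routing rule *noise-proof* if no group ever gains when its own signal becomes less informative, and we determine the worst-case cost of this requirement. The model has a continuum of receivers, $G\ge2$ groups, known calibrated score distributions, and a budget that must be spent. The answer depends on how a group values an unwanted contact. If it counts as a gain, the best noise-proof rule keeps exactly $3/4$ of the optimal yield. If it counts for nothing, a noise-proof rule keeps $8/9$, which is tight as $G$ grows. If it counts as a harm, the best guarantee is exactly $1/G$, which a fixed quota already achieves. Letting the platform leave budget unspent restores a guarantee of $8/9$, now for signed welfare, at every harm intensity. Both constants are attained by explicit ranking indices, while no threshold rule determined by group-level exposure, burden and base rates guarantees more than $G/(2G-1)$ of the yield. Finally, whenever the achievable group payoffs form a compact, convex, downward-closed set and a group's signal matters only to its own payoff, a noise-proof rule keeps $1-1/e$ of the optimal welfare for any number of groups.

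## 1 Introduction

A platform deciding whom its agents should contact knows some populations better than others. Leshchikova, Kuskova, Zaytsev and Klimov (2026) show that this difference moves both attention and unwanted attention between groups. In their Gaussian model with a scarce budget, raw scores give the noisier group too much exposure and posterior means give it too little. Group-blind monotone corrections have no effect. Their analysis covers particular routing methods and leaves a design question open: among all routing rules, how efficient can one be if worse measurement is never allowed to pay?

Calibration does not settle the matter. Take two groups of equal size and a budget of $0.2$. Everyone in group $B$ welcomes contact with probability $0.65$. In group $A$, a mass of $0.05$ has propensity $1$, a mass of $0.15$ has propensity $0.6$, and the rest have propensity $0$. The yield-optimal rule gives $A$ exposure $0.05$. Now let the score stop distinguishing $A$'s top two classes. Their common calibrated score is $0.7$, so $A$ receives the whole budget, and its welcome contacts rise from $0.05$ to $0.14$. Group $A$ has a reason to oppose a better measurement instrument.

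A fixed quota removes this incentive, but it ignores all evidence about which group is more receptive. We show how much of that evidence can safely be used. There are four results, all stated as worst-case guarantees for calibrated scores with known distributions.

**(i)** Two explicit indices are noise-proof (Theorem 1). The first ranks a receiver at upper quantile $t$ of group $g$ by
$$\max_{t\le s\le 1}\; m_g(s)\,(1-t/s),$$
where $m_g(s)$ is the mean propensity of the group's top fraction $s$. Under this index noise never raises a group's own exposure, and the yield is at least $3/4$ of the optimum at every budget. The second index protects a group's signed welfare and keeps $8/9$ of the optimal welfare. When contact can harm, it must be allowed to leave budget unspent.

**(ii)** The sign of exposure sets the price (Theorem 2). With a fixed budget, the best yield guarantee is $3/4$, $8/9$ or $1/G$, according to whether an unwanted contact is a gain, neutral or a harm. The first and last values are exact for every $G\ge2$. The middle one is exact in the limit of many groups. The upper bounds cover randomized and non-threshold rules.

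**(iii)** Parity constraints cannot match the indices (Proposition 1). A threshold rule determined by the groups' exposure, burden and base rates guarantees at most $G/(2G-1)$ of the yield.

**(iv)** A constant guarantee survives well beyond a single budget (Theorem 3). Suppose contacts can be cancelled and each group's signal concerns only that group. Then, with many senders and arbitrary capacity constraints, a noise-proof rule keeps $1-1/e$ of the optimal welfare.

For a platform whose contacts can harm, the consequential choice is therefore whether its contact volume is a target or a ceiling. Under a target, no noise-proof rule has a better yield guarantee than a quota. Under a ceiling, noise-proofness costs at most one ninth of welfare.

## 2 Related work

**Measurement and fair selection.** Selection under group-dependent noise is studied by Phelps (1972) and Emelianov et al. (2020). Leshchikova et al. (2026) bring it to fairness of exposure (Singh and Joachims, 2018) and give exposure a sign. We use their routing model without its Gaussian assumptions. Garg et al. (2019) show that refining a calibrated predictor improves its error rates at every fixed selection rate. Our concern is that the selection rates themselves respond to the refinement.

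**Strategic disclosure.** That a group can gain by pooling its members is well known (Kamenica and Gentzkow, 2011; Immorlica et al., 2019). The closest quantitative work is Banerjee et al. (2025). In their model, candidates choose signals and a principal selects the $k$ highest posterior means. They prove that equilibria keep at least $1/22.19$ of the first-best value. Using an equilibrium of Au and Kawai (2020), they show that this fraction can approach $1/2$ when $k=1$. They fix the selection rule, whereas we design it and assume the platform can commit to it.

**Mechanisms without money.** Koutsoupias (2014) studies scheduling in which machines are bound by their declared costs, and finds a loss linear in the number of machines. Our $1/G$ bound has a similar cause. Cembrano et al. (2024) treat knapsack allocation in which agents can hide items. Fractional greedy allocation resists hiding, but the example above shows that it does not resist pooling. In bargaining theory, the condition in Theorem 3 is a form of individual monotonicity (Kalai and Smorodinsky, 1975; Imai, 1983). The max-min solutions associated with that axiom can keep only order $1/G$ of total utility (Bertsimas et al., 2011). We know of no earlier tight bounds for allocation that is monotone under garbling.

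**Borrowed techniques.** Clearing a budget with one common parameter follows parametric rationing (Young, 1987). Lemma 1 is a smoothness-type inequality (Roughgarden, 2015). A linear discount and the constant $3/4$ also appear in the analysis of proportional bidding by Johari and Tsitsiklis (2004). Theorem 3 combines Vickrey–Clarke–Groves marginal contributions with the discarding idea of Cole et al. (2013). Its random weights are inspired by the randomized bids of Syrgkanis and Tardos (2013).

## 3 Setup

There are $G\ge2$ groups, with masses $\pi_g>0$ summing to one, and a budget $q\in(0,1]$. The platform observes a signal for each receiver. Her *propensity* is the probability that a contact is welcome, given her signal and group.

Let $m_g$ be the top-mean function of group $g$'s propensities. The *welcome curve*
$$Y_g(x)=x\,m_g(x/\pi_g),\qquad 0\le x\le\pi_g,$$
gives the welcome mass from contacting the group's top mass $x$, with ties split. No signal-based selection of mass $x$ does better. The curve is concave and nondecreasing, with $Y_g(0)=0$ and slope at most one. Every such function is a welcome curve.

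**Noise.** A *garbling* passes a group's signal through a further random channel (Blackwell, 1953). Adding independent Gaussian noise is one example, and merging score classes is another. A selection based on the garbled signal can be simulated from the original one, so the new curve satisfies
$$\tilde Y_g\le Y_g,\qquad \tilde Y_g(\pi_g)=Y_g(\pi_g). \tag{1}$$

**Rules.** A routing rule takes the masses, the budget and the propensity distributions, and returns a signal-based selection. It may randomize, treat groups asymmetrically, and depart from thresholds. For group $g$, write $x_g$ for the expected mass contacted (*exposure*), $y_g$ for the expected welcome mass, and $h_g=x_g-y_g$ for the *burden*. By concavity, every rule satisfies $y_g\le Y_g(x_g)$.

Under a *fixed budget*, as in Leshchikova et al., $\sum_g x_g=q$. Under a *cap*, $\sum_g x_g\le q$.

**Stakes.** With harm intensity $c\ge-1$, group $g$'s *stake* is
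$$u_g=y_g-c\,h_g=(1+c)y_g-c\,x_g .$$
At $c=-1$ the stake is exposure, as in classical fair ranking. At $c=0$ only welcome contacts count. For $c>0$ an unwanted contact is a harm. Where stated, we allow group-specific intensities $c_g$. *Yield* is $\sum_g y_g$ and *welfare* is $\sum_g u_g$.

**Definition.** A rule is *noise-proof* if, on every instance, garbling one group's signal never increases that group's stake.

A rule *guarantees* a fraction $\rho$ of yield or welfare if, on every instance, it obtains at least $\rho$ times the optimum for the same signals and budget constraint.

## 4 Two indices that noise cannot exploit

Both rules work with a concave curve $W_g$ satisfying $W_g(0)=0$ and $W_g(x)\le x$. Each assigns the group a *demand* $D_g(\lambda)$ at every cutoff $\lambda\ge0$. A group with $\max W_g=0$ is *null* and has demand zero. For the other groups, demand is defined as follows.

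**The exposure rule.** Take $W_g=Y_g$ and
$$D_g(\lambda)=\sup_{0<s\le\pi_g}\; s\Bigl(1-\frac{\lambda s}{W_g(s)}\Bigr)_+ . \tag{2}$$

**The value rule.** Given $c_g\ge0$, take $W_g(x)=(1+c_g)Y_g(x)-c_gx$, and let $p_g$ be its smallest maximizer. Put
$$\psi(z)=\frac{4(1-z)}{4-3z}\quad(0\le z\le1),\qquad \psi(z)=0\quad(z>1).$$
On $[0,1]$ the function $\psi$ decreases from $1$ to $0$ and is its own inverse. Define
$$U_g(\lambda)=\sup_{0<s\le p_g}\;W_g(s)\,\psi\Bigl(\frac{\lambda s}{W_g(s)}\Bigr), \tag{3}$$
and let $D_g(\lambda)$ be the unique $x\in[0,p_g]$ with $W_g(x)=U_g(\lambda)$. For null groups set $U_g=0$.

**Clearing the budget.** By concavity, $s/W_g(s)$ is bounded on the range of each supremum. So the terms in (2) and (3) are uniformly Lipschitz in $\lambda$. Each demand is therefore continuous and nonincreasing, and it vanishes at $\lambda=1$.

If $\sum_gD_g(0)\le q$, set $\lambda=0$. Otherwise choose $\lambda>0$ with $\sum_gD_g(\lambda)=q$; all such choices give the same demands. The rule contacts the top mass $D_g(\lambda)$ of each group.

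We use these rules under a fixed budget only when $W_g=Y_g$. If budget is then left over, all remaining receivers have propensity zero, and the leftover is spread uniformly among them.

**Index form.** Solving (2) and (3) for $\lambda$ shows that each rule applies one pooled threshold to a transformed score. The receiver at depth $x>0$ in group $g$ has score
$$\max_{x\le s\le\pi_g}\frac{W_g(s)}{s}\Bigl(1-\frac xs\Bigr)
\qquad\text{or}\qquad
\max_{x\le s\le p_g}\frac{W_g(s)}{s}\,\psi\Bigl(\frac{W_g(x)}{W_g(s)}\Bigr),$$
respectively. By pooling its top mass $s$, a group could give all those members the score $W_g(s)/s$. Each index grants a discounted version of the best such score in advance, so pooling has nothing to add. The next lemma shows that these discounts waste little budget.

**Lemma 1 (Approximate optimality at every cutoff).** *Let $\alpha=3/4$ for the exposure rule and $\alpha=8/9$ for the value rule. For every group, every $\lambda\ge0$ and every $r\in[0,\pi_g]$, the demand $x=D_g(\lambda)$ satisfies*
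$$W_g(x)-\lambda x\;\ge\;\alpha W_g(r)-\lambda r. \tag{4}$$

*Proof.* Drop the subscript. For a null group the left side is zero and the right side is nonpositive. If $\lambda=0$, then $x$ maximizes $W$ and (4) is immediate. Assume from now on that the group is not null and $\lambda>0$.

*Case 1: $r\ge x$.* For the value rule, replacing $r$ by $\min(r,p)$ can only raise the right side, so assume $r\le p$. The case $r=0$ is trivial. Otherwise put
$$t=\frac xr,\qquad b=\frac{W(x)}{W(r)},\qquad z=\frac{\lambda r}{W(r)} .$$
Since $W$ is concave and nondecreasing on $[0,r]$, we have $t\le b\le1$. Inequality (4) reads $b+z(1-t)\ge\alpha$. Its left side is at least each of
$$1-(1-t)(1-z)\qquad\text{and}\qquad 1-(1-b)(1-z).$$
This settles $z\ge1$, so let $z<1$.

For the exposure rule, taking $s=r$ in (2) gives $t\ge1-z$. Hence $(1-t)(1-z)\le z(1-z)\le1/4$.

For the value rule, taking $s=r$ in (3) gives $b\ge\psi(z)$. Hence
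$$(1-b)(1-z)\le\frac{z(1-z)}{4-3z}\le\frac19,$$
where the last step is equivalent to $(3z-2)^2\ge0$.

*Case 2: $r<x$.* The supremum defining the demand is now positive. Its terms are continuous in $s$ and tend to zero as $s\to0$, so it is attained at some $s$. Since $\lambda>0$, we have $s>x$. This time put
$$t=\frac xs,\qquad b=\frac{W(x)}{W(s)},\qquad z=\frac{\lambda s}{W(s)},\qquad \kappa=\frac{W(s)-W(x)}{s-x}.$$
Then $0<t<1$ and $t\le b\le1$. Concavity gives $W(r)\le W(x)-\kappa(x-r)$, so
$$W(x)-\lambda x-\alpha W(r)+\lambda r\;\ge\;(1-\alpha)W(x)-(\lambda-\alpha\kappa)(x-r).$$
As $0<x-r\le x$, it suffices to show $\lambda-\alpha\kappa\le(1-\alpha)W(x)/x$. Multiplying by $s/W(s)$, this becomes
$$z\;\le\;R:=(1-\alpha)\frac bt+\alpha\,\frac{1-b}{1-t}. \tag{5}$$

For the exposure rule, $z=1-t$. The quantity $R$ is affine in $b\in[t,1]$. It equals $1$ at $b=t$ and $1/(4t)$ at $b=1$. Both values are at least $1-t$, which proves (5).

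For the value rule, $b=\psi(z)\in(0,1)$, and so $z=\psi(b)$. If $t\le1/9$, then
$$R-1=\frac{(b-t)(1-9t)}{9t(1-t)}\ge0,$$
and (5) holds. Otherwise $b>1/9$, and $\xi=\sqrt{b/(2(1-b))}$ exceeds $1/4$. Substitution gives $z=2/(2+\xi^2)$. By Cauchy–Schwarz,
$$9R=\frac bt+\frac{8(1-b)}{1-t}\ge\Bigl(\sqrt b+\sqrt{8(1-b)}\Bigr)^2=\frac{2(\xi+2)^2}{1+2\xi^2}.$$
Thus (5) follows from
$$(\xi+2)^2(2+\xi^2)-9(1+2\xi^2)=(\xi-1)^2(\xi^2+6\xi-1)\ge0,$$
which holds for $\xi>1/4$. ∎

**Theorem 1 (Noise-proof index routing).** *For any number of groups, masses, budget and propensity distributions:*

*(i) Under a fixed budget, the exposure rule obtains at least $3/4$ of the optimal yield. Garbling a group's signal raises neither its exposure nor its welcome mass. The rule is therefore noise-proof for all $c\in[-1,0]$ at once.*

*(ii) Under a cap, with any intensities $c_g\ge0$, the value rule is noise-proof and obtains at least $8/9$ of the optimal welfare. If all $c_g=0$, the same holds under a fixed budget.*

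*(iii) In both cases, no set of groups can all strictly gain by garbling their signals together.*

*Proof.* *Efficiency.* Let $(r_g)$ be an optimal allocation, and let $d_g=D_g(\lambda)$ be the demands at the clearing cutoff. Summing (4),
$$\sum_gW_g(d_g)\ge\alpha\sum_gW_g(r_g)+\lambda\Bigl(\sum_gd_g-\sum_gr_g\Bigr).$$
Either $\lambda=0$, or $\sum_g d_g=q\ge\sum_g r_g$. In both cases the last term is nonnegative.

*Leftover budget.* Under the value rule, leftover contacts occur only when all $c_g=0$, and they change no stake. Under the exposure rule, (1) shows that garbling preserves the set of null groups, and hence every $D_g(0)$. If there is a leftover, garbling thus leaves all exposures unchanged and cannot raise a welcome mass. We may therefore ignore leftovers.

*Monotonicity at a fixed cutoff.* Garbling lowers $W_g$ pointwise, by (1). It therefore lowers the demand (2). The expression $w\,\psi(\lambda s/w)$ is nondecreasing in $w>0$ and nonincreasing in $s$. So the supremum in (3) may be extended to all $s$ with $W_g(s)>0$ without changing it, and garbling lowers $U_g(\lambda)$ as well.

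*Movement of the cutoff.* Let a nonempty set $C$ of groups garble, and mark the new quantities with tildes.

Suppose $\tilde\lambda\ge\lambda$. Under the exposure rule, each $g\in C$ has $\tilde d_g\le d_g$, and hence $\tilde Y_g(\tilde d_g)\le Y_g(d_g)$. Under the value rule, each $g\in C$ has stake $\tilde U_g(\tilde\lambda)\le U_g(\lambda)$.

Suppose instead $\tilde\lambda<\lambda$. Then $\lambda>0$, so the original demands sum to $q$. Groups outside $C$ now receive at least as much as before, so some $g\in C$ has $\tilde d_g\le d_g$. Since $W_g$ is nondecreasing on $[0,d_g]$,
$$\tilde W_g(\tilde d_g)\le W_g(\tilde d_g)\le W_g(d_g).$$

For $c\in[-1,0]$ the stake $(1+c)y_g-cx_g$ is nondecreasing in both $x_g$ and $y_g$. So in every case some member of $C$ does not gain. This proves (iii), and taking $C$ to be one group completes (i) and (ii). ∎

**Scarce budgets.** Suppose all groups share an intensity $c\ge0$, and a mass of at least $q$ has propensity above $c/(1+c)$. Then the value rule spends its entire cap. Welfare equals $(1+c)\cdot\text{yield}-cq$, so the rule also obtains at least $8/9$ of the optimal yield.

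## 5 The sign of exposure sets the price

Let $\rho_G(c)$ be the supremum of the yield guarantees of noise-proof rules with $G$ groups and a fixed budget. A guarantee must hold for all masses, budgets and distributions. Put
$$\bar\rho_G=\min\Bigl\{\frac{11}{12},\ \frac{8}{9-6/\sqrt G}\Bigr\},$$
which tends to $8/9$ as $G\to\infty$.

**Theorem 2 (The price of noise-proofness).** *For every $G\ge2$:*

*(i) If $-1\le c<0$, then $\rho_G(c)=3/4$.*

*(ii) If $c=0$, then $8/9\le\rho_G(0)\le\bar\rho_G$.*

*(iii) If $c>0$, then $\rho_G(c)=1/G$, and a quota that ignores the signals attains it.*

*(iv) Under a cap, for any intensities $c_g\ge0$, the best welfare guarantee of a noise-proof rule lies between $8/9$ and $\bar\rho_G$.*

*Proof.* Theorem 1 gives the lower bounds in (i), (ii) and (iv).

All hard instances below have equal masses $1/G$ and a small parameter $\delta>0$. A group has a *block* of receivers, outside which propensities are zero. Its signal is of type H, which resolves two classes inside the block, or of type L, which pools the block. Thus L is a garbling of H.

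*(i)* Take $q\le1/G$. Give two groups blocks of mass $q$, and give all other groups propensity zero. Under H, mass $\delta q$ of the block has propensity one and the rest has propensity zero. Under L, the whole block has propensity $\delta$.

When both groups are H, one of them has exposure at most $q/2$, and so has stake at most $|c|q/2+\delta q$. Garble that group. Its stake is at least $|c|$ times its exposure, so noise-proofness bounds its new exposure by $q/2+\delta q/|c|$.

The other group supplies welcome mass at most $\delta q$. The yield is therefore at most $\delta q\,(3/2+\delta/|c|)$. Contacting the H group's willing members and spending the rest on the L block gives $\delta q\,(2-\delta)$. Let $\delta\to0$.

*(ii) and (iv).* Call $(1+c_g)\cdot\text{propensity}-c_g$ a receiver's *value*. Any value in $[0,1]$ is realized by some propensity, and receivers outside the blocks have nonpositive value. In (ii), value is propensity and welfare is yield. The argument uses only $\sum_gx_g\le q$. In (ii) the comparison allocations can be filled up to $q$ without losing yield.

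Let the blocks have mass $a$. Under H, a fraction $\delta$ of the block has value $(1+\delta)/2$ and the rest has value $\delta/2$. Under L, the block has the mean value $\delta$. A group with exposure $x$ then has stake at most
$$\delta x\quad\text{under L},\qquad \delta(a+x)/2\quad\text{under H}. \tag{6}$$
The top class of an H group uses budget $\delta a$ and supplies value at least $\delta a/2$.

For the bound $11/12$, take $a=q\le1/G$ and give blocks to two groups only. When both are H, (6) shows that one of them has stake at most $3\delta q/4$. Garble it, and call its new exposure $zq$. By noise-proofness and (6), welfare is at most
$$\delta q\bigl[\min(z,3/4)+1-z/2\bigr]\le\tfrac{11}{8}\,\delta q .$$
The optimum is at least $\delta q\,(3/2-\delta)$. Let $\delta\to0$.

For the other bound, take $q\le1/2$ and give every group a block of mass $a=2q/G$. Make each group H or L by an independent fair coin. For $T\in\{\mathrm H,\mathrm L\}$, define
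$$X_T=\frac1{aG}\sum_g\mathbb E[x_g\mid g\text{ has type }T],\qquad
V_T=\frac1{\delta aG}\sum_g\mathbb E[u_g\mid g\text{ has type }T].$$
The budget gives $X_{\mathrm L}+X_{\mathrm H}\le1$. By (6), $V_{\mathrm L}\le X_{\mathrm L}$ and $2V_{\mathrm H}\le1+X_{\mathrm H}$. The other groups' types are independent of $g$'s type, so noise-proofness gives $V_{\mathrm L}\le V_{\mathrm H}$. Expected welfare, in units of $\delta aG$, is therefore
$$\frac{V_{\mathrm L}+V_{\mathrm H}}2\le\frac{V_{\mathrm L}+2V_{\mathrm H}}3\le\frac23 .$$

Let $N$ be the number of L groups. It is feasible to contact the top class of every H group together with mass $a\min\{N,\,G/2-\delta G\}$ of the L blocks. Since $\mathbb E|N-G/2|\le\sqrt G/2$, the expected optimum in the same units is at least
$$\frac14+\frac12-\delta-\frac1{2\sqrt G}.$$
A guarantee that holds on every instance also holds in expectation. Letting $\delta\to0$ bounds it by $8/(9-6/\sqrt G)$.

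*(iii)* Take $q<1/G$ and $\delta<c/(1+c)$, and let each block be the whole group. Under H, mass $q$ has propensity $\delta$ and the rest has propensity zero. Under L, everyone has propensity $\delta Gq$.

When all groups are L, some group $g$ has exposure at most $q/G$, and so has stake at least $-cq/G$. Change that group to H. By noise-proofness its stake is still at least $-cq/G$. Its stake is also at most $-(c-(1+c)\delta)\,x_g$. Hence
$$x_g\le\frac qG\cdot\frac{c}{c-(1+c)\delta}.$$
The yield is at most $\delta x_g+\delta Gq^2$, while the optimum is $\delta q$. Letting $\delta,q\to0$ gives $\rho_G(c)\le1/G$.

Conversely, choose quotas with $\min(\pi_g,q/G)\le x_g\le\pi_g$ and $\sum_g x_g=q$, without looking at the signals. Contact the top mass $x_g$ of each group. This rule is noise-proof by (1). Any feasible allocation has $r_g\le\min(\pi_g,q)\le Gx_g$. Concavity and monotonicity then give $Y_g(x_g)\ge Y_g(r_g)/G$. ∎

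**Gaussian noise already forces these limits.** Each construction keeps the population fixed and varies only the signals, so knowing the noiseless population would not help the platform. The pooling can also be produced by additive Gaussian noise, if the latent distribution and the nondecreasing link are unrestricted.

To see this, put the two classes of a block at latent scores $M+1$ and $M$, and everyone else at $0$. As $M\to\infty$, noise of standard deviation $1/M$ gives a welcome curve converging uniformly to that of H. Noise of standard deviation $\sqrt M$ does the same for L. The proofs use the curves only through upper bounds on $y_g$ and lower bounds on the optimum, and both pass to the limit. So (i)–(iii) remain true when noise-proofness is required only against added Gaussian noise.

## 6 Why parity constraints fall short

Consider deterministic fixed-budget rules that contact a top segment of each group. Call such a rule *rate-based* if, whenever it chooses $(x_g)$ at curves $(Y_g)$, it makes the same choice at all curves $(Y'_g)$ with
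$$Y'_g(x_g)=Y_g(x_g)\quad\text{and}\quad Y'_g(\pi_g)=Y_g(\pi_g)\qquad\text{for every }g.$$
Compliance with such a rule can be checked from each group's exposure, burden and base rate. Exposure parity, burden parity and equal opportunity have this form wherever they determine a unique allocation.

**Proposition 1 (Limits of rates and of third-party protection).**

*(i) No rate-based rule guarantees more than $G/(2G-1)$ of the optimal yield.*

*(ii) Suppose that under some rule no group gains when* any *group's signal is garbled. Then the rule guarantees at most $1/G$. This holds for yield under a fixed budget with $-1\le c\le0$, and for welfare under a cap with $c\ge0$.*

*Proof.* Take equal masses and $q<1/G$.

*(i)* Give every group the curve $\delta\min(x,q)$, with $0<\delta<1$. Let $(x_g)$ be the rule's choice, and pick $j$ with $x_j\le q/G$. For each $g\ne j$, substitute the welcome curve
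$$Y'_g(x)=\min\{x,\ \delta x_g+\eta_g(x-x_g)\},\qquad \eta_g=\delta\,\frac{q-x_g}{1/G-x_g}\le\delta Gq .$$
It agrees with the old curve at $x_g$ and at $1/G$. So the rule keeps its allocation, and its yield stays $\delta q$.

Each $g\ne j$ now has mass at least $\delta(1-Gq)x_g$ of propensity one. Contact these masses, which total at most $\delta q$, and spend the rest on group $j$. This yields at least
$$\delta q\,\bigl[(1-Gq)(1-1/G)+1-\delta\bigr].$$
Let $\delta,q\to0$.

*(ii)* Give each group mass $q$ of propensity one, and the rest propensity zero. Some group $j$ has $u_j\le x_j\le q/G$. Erase the other groups' signals one at a time. The bound $u_j\le q/G$ persists, and it implies $y_j\le q/G$ when $c\le0$. The other groups now have propensity $Gq$ and contribute at most $Gq^2$ to either objective. The optimum is $q$. Let $q\to0$. ∎

Since $G/(2G-1)\le2/3$, both indices beat every rate-based rule in the worst case. They do so by reading the score distribution below the admission threshold. Part (ii) explains why noise-proofness concerns only a group's own signal.

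## 7 Rankings, finite pools and many senders

**Corollary 1 (Rankings).** *Let attention be any bounded, nonnegative, nonincreasing function of rank, and weight stakes and yield by attention. The exposure index gives a ranking that is noise-proof for $c\in[-1,0]$ and obtains $3/4$ of the best ranking's yield. For $c=0$, the value index gives a noise-proof ranking that obtains $8/9$.*

*Proof.* Demands are nonincreasing in $\lambda$, so the selections are nested as $q$ grows and define a ranking. The attention function is a nonnegative mixture of indicators of initial segments. Apply Theorem 1 to each segment and integrate. ∎

The next result uses the model of Banerjee et al. (2025). There are $n$ candidates with independent qualities in $[0,1]$, and each commits to a signal about her own quality. At most $k<n$ are selected. A selected candidate receives a nonnegative, nondecreasing function of her quality, and these functions may differ between candidates.

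We use the following contention resolution theorem (Yan, 2011; Chekuri et al., 2014). Suppose elements are active independently, with known probabilities summing to at most $k$. Then a randomized procedure that sees only the active set can retain at most $k$ active elements, so that each element, conditional on being active, is retained with probability at least
$$\beta_k=1-e^{-k}k^k/k!\,.$$

**Corollary 2 (Finite pools).** *A principal who can commit has a rule under which full disclosure is a dominant strategy and yields at least $\tfrac34\beta_k$ of the first-best expected quality. The rule uses only the posterior means and their distributions. The fraction exceeds $0.47$ for every $k$ and tends to $3/4$ as $k\to\infty$.*

*Proof.* Treat each candidate as a group of mass $1/n$, with her posterior mean as the propensity. Run the exposure rule with $q=k/n$. Call candidate $i$ active if her posterior mean lies in its top fraction $nx_i$, splitting ties at random. Apply contention resolution, and discard further at random so that each conditional retention probability is exactly $\beta_k$. Given that $i$ is active, her retention is independent of her quality.

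The first-best selection probabilities $a_i$ may be taken to sum to $k$. Under full disclosure, the first-best value is at most $n\sum_iY_i(a_i/n)$. The rule obtains $\beta_k\,n\sum_iY_i(x_i)$, so Theorem 1(i) gives the bound.

Any other signal is a garbling of full disclosure, so it cannot raise the candidate's probability of being active. Among events of at most a given probability, an upper tail of quality maximizes her expected payoff. Full disclosure makes her active on exactly such a tail. ∎

This rule never needs to know what a candidate could have revealed.

**General routing problems.** With many senders and overlapping capacities, there is no single budget to clear. Describe such a problem by the set $K\subset\mathbb R^G_{\ge0}$ of achievable nonnegative stake vectors. Assume $K$ is nonempty, compact, convex and downward closed in $\mathbb R^G_{\ge0}$. Call another such set $\tilde K$ a *degradation for $g$* if $\tilde K\subseteq K$ and the two sets contain the same points with $u_g=0$.

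For example, take finitely many possible contacts, each with a bounded random signed value to its receiver's group. Let the feasible sets of contacts be any family closed under deletion. Suppose signals take finitely many values, and each group's values and signal are jointly independent of those of the other groups.

Then $K$ is a polytope. It is downward closed because a group's contacts can be cancelled at random. Garbling $g$'s signal shrinks $K$. It preserves the points with $u_g=0$, because the platform can cancel $g$'s contacts and run its old policy on an independent simulated copy of $g$'s old signal. So garbling is a degradation.

**Theorem 3 (A guarantee independent of the number of groups).** *There is a rule $K\mapsto u(K)\in K$ on these sets such that $u_g(\tilde K)\le u_g(K)$ whenever $\tilde K$ is a degradation of $K$ for $g$, and*
$$\sum_gu_g(K)\ge\Bigl(1-\frac1e\Bigr)\max_{v\in K}\sum_gv_g .$$
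*No such rule has a constant greater than $8/9$ for all $G$.*

*Proof.* Let $\Phi(w)=\max_{v\in K}w\cdot v$. Draw independent weights $w_g$ with density $1/w$ on $[1/e,1]$. Each has mean $1-1/e$. Define
$$u_g(K)=\mathbb E\bigl[\Phi(1,w_{-g})-\Phi(0,w_{-g})\bigr],$$
where the first argument is the weight of group $g$.

*Monotonicity.* By downward closure, $\Phi(0,w_{-g})$ depends only on the points of $K$ whose $g$-th coordinate is zero. A degradation for $g$ leaves this term unchanged and cannot raise $\Phi(1,w_{-g})$.

*Two bounds on $u_g$.* The convex function $\Phi$ is differentiable almost everywhere, and there $v(w)=\nabla\Phi(w)$ is the unique maximizer in $K$. For fixed $w_{-g}$, let $f(a)$ be the right derivative of $a\mapsto\Phi(a,w_{-g})$. It is nonnegative and nondecreasing. Since $a\le e^{a-1}$,
$$\int_{1/e}^1f(a)\,da\;\le\;\int_0^1f(a)\,da\;\le\;\int_0^1f(e^{a-1})\,da=\int_{1/e}^1f(a)\,\frac{da}a .$$
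Averaging over $w_{-g}$ gives
$$\mathbb E[w_g\,v_g(w)]\;\le\;u_g(K)\;\le\;\mathbb E[v_g(w)]. \tag{7}$$

*Feasibility and efficiency.* The vector $\mathbb E[v(w)]$ lies in $K$. So the upper bound in (7) and downward closure give $u(K)\in K$. For any $v^*\in K$, the lower bound gives
$$\sum_gu_g(K)\ge\mathbb E[\Phi(w)]\ge\mathbb E[w\cdot v^*]=\Bigl(1-\frac1e\Bigr)\sum_gv^*_g .$$

*The limit $8/9$.* In the capped model with $c=0$, the set $K$ consists of the $u\ge0$ with $u_g\le Y_g(x_g)$ for all $g$, for some feasible $x$. This set has the required properties, and garbling is a degradation by (1). Theorem 2(iv) therefore applies. ∎

To run this rule, the platform draws the weights and maximizes weighted welfare. It then cancels group $g$'s contacts with probability $1-u_g(K)/\mathbb E[v_g(w)]$, whenever the denominator is positive.

## 8 Discussion and limitations

The table collects the best guarantees available to noise-proof rules.

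| Setting | Unwanted contact | Objective | Best guarantee |
|---|---|---|---|
| Fixed budget | gain | yield | $3/4$ for every $G\ge2$ |
| Fixed budget | neutral | yield | $8/9$ as $G\to\infty$ |
| Fixed budget | harm | yield | $1/G$ for every $G\ge2$ |
| Cap | neutral or harm | welfare | $8/9$ as $G\to\infty$ |
| Sets of Theorem 3 | any | welfare | between $1-1/e$ and $8/9$, over all $G$ |

These are worst-case figures, and we report no experiments. The jumps at $c=0$ come from instances in which welcome contacts are rare, so losses on a particular population may be much smaller. The rules use group labels and known calibrated distributions, and the value rule also needs the harm intensities. We do not analyze the error from estimating these inputs.

Noise-proofness ensures that a group never loses from better measurement of its own members. It does not equalize burden or protect each individual. By Proposition 1, extending the protection to other groups would lower the guarantee to that of a quota.

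Two constants remain open. The first is the exact value of $\rho_G(0)$ for fixed $G$, which lies between $8/9$ and $11/12$. The second is the best constant in Theorem 3.

## References

- Au, P. H. and Kawai, K. (2020). Competitive information disclosure by multiple senders. *Games and Economic Behavior* 119.
- Banerjee, S., Munagala, K., Shen, Y. and Wang, K. (2025). The price of competitive information disclosure. arXiv:2504.10459.
- Bertsimas, D., Farias, V. and Trichakis, N. (2011). The price of fairness. *Operations Research* 59.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24.
- Cembrano, J., Klimm, M. and Knaack, M. (2024). Packing a knapsack with items owned by strategic agents. arXiv:2410.06080.
- Chekuri, C., Vondrák, J. and Zenklusen, R. (2014). Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* 43.
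- Cole, R., Gkatzelis, V. and Goel, G. (2013). Mechanism design for fair division. *EC*.
- Emelianov, V., Gast, N., Gummadi, K. and Loiseau, P. (2020). On fair selection in the presence of implicit variance. *EC*.
- Garg, S., Kim, M. P. and Reingold, O. (2019). Tracking and improving information in the service of fairness. *EC*.
- Imai, H. (1983). Individual monotonicity and lexicographic maxmin solution. *Econometrica* 51.
- Immorlica, N., Ligett, K. and Ziani, J. (2019). Access to population-level signaling as a source of inequality. *Conference on Fairness, Accountability, and Transparency*.
- Johari, R. and Tsitsiklis, J. (2004). Efficiency loss in a network resource allocation game. *Mathematics of Operations Research* 29.
- Kalai, E. and Smorodinsky, M. (1975). Other solutions to Nash's bargaining problem. *Econometrica* 43.
- Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. *American Economic Review* 101.
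- Koutsoupias, E. (2014). Scheduling without payments. *Theory of Computing Systems* 54.
- Leshchikova, D., Kuskova, V. V., Zaytsev, D. and Klimov, V. (2026). Signed exposure: Fair routing of algorithmic attention when attention can harm. arXiv:2609.29513.
- Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review* 62.
- Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62.
- Singh, A. and Joachims, T. (2018). Fairness of exposure in rankings. *KDD*.
- Syrgkanis, V. and Tardos, É. (2013). Composable and efficient mechanisms. *STOC*.
- Yan, Q. (2011). Mechanism design via correlation gap. *SODA*.
- Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research* 12.
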